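# A Short Proof of the Rates for Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fontaine, Berthet and Perchet (2019) obtained slow, fast and intermediate regret rates for a contextual bandit algorithm that runs Upper-Confidence Frank-Wolfe on each cell of a grid. We give short, self-contained proofs of all three. The main simplification concerns the intermediate rates, where an entropy penalty has a context-dependent weight $\lambda(x)$. By inspecting only the last pull of each arm, we bound the regret by a multiple of $\int\min\{\delta,\delta^2/\lambda(x)\}\,dx$, where $\delta$ is the slow rate. The original theorem follows by integration, under weaker hypotheses and with a better exponent.

## 1 INTRODUCTION AND RELATED WORK

In a bandit problem (Robbins, 1952), a learner sees only the losses of the actions it takes. Confidence bounds are the standard tool for handling this limited feedback (Auer et al., 2002). When the mean losses are Hölder functions of an observed context, one can cut the context space into bins and run one such strategy per bin (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013).

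Fontaine, Berthet and Perchet (2019), cited below as FBP, add a convex penalty on the frequencies with which the arms are played. On each bin they run the Upper-Confidence Frank-Wolfe algorithm (UC-FW) of Berthet and Perchet (2017). They prove a slow rate and a fast rate, and their analysis culminates in intermediate rates for the entropy penalty under a margin condition (their Theorem 3).

The proof of that theorem imports two convergence theorems for UC-FW, and uses a tuned pre-sampling stage to make them applicable. It bounds the approximation error with convex conjugates and second-order expansions of $1/\lambda$. It then studies the distance from the optimum to the boundary of the simplex, divides the bins into two classes, sorts them and sums their contributions. We know of no later proof.

Our contribution is a proof that needs none of these steps. For the entropy, the penalty term in the index of an arm is a multiple of the logarithm of its number of pulls. The comparison that caused the last pull of an arm therefore survives until the horizon. One application of Cauchy–Schwarz then gives, at each context $x$,

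$$\lambda(x)H^2\ \le\ \text{excess loss at }x\ \le\ C\varepsilon H,$$

where $H$ is the Hellinger distance to the optimum and $\varepsilon$ has the size of the slow rate. Eliminating $H$ gives all the rates for the entropy at once. We also reprove the slow and fast rates for general smooth penalties. The only concentration result needed for the three theorems is Hoeffding's inequality.

Several ingredients come from earlier work. Examining the last pull of an arm is a known device in adaptive allocation (Carpentier et al., 2011; Carpentier and Munos, 2011). For Kullback–Leibler penalties, Zhao et al. (2025, Lemma A.1) showed that optimism bounds the excess loss by a squared error weighted by the learner's own policy. Ji et al. (2026) used this to obtain slow and fast regimes for $K$ arms. Inequality (9) below is in the same spirit, although those papers study a different algorithm and penalize its sampling distributions, not its realized frequencies. Playing quadratic growth against a Lipschitz perturbation is standard in optimization (Bonnans and Shapiro, 2000). For smooth penalties, our slow-rate proof is the telescoping argument of Berthet and Perchet (2017). Our fast-rate proof uses, as theirs does, a classical inequality for interior minimizers (Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2013).

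Sections 2 and 3 recall the model and the algorithm. Section 4 treats smooth penalties, and Section 5 treats the entropy. Theorems are numbered as in FBP, and proofs are in the appendices. The whole proof of Theorem 3 consists of Lemma 1 and Appendix C.

## 2 PROBLEM SETTING AND DEFINITIONS

### 2.1 Problem Description

There are $K\ge2$ arms and $T\ge3$ independent, identically distributed rounds. In each round, a context $X$ is drawn uniformly from $\mathcal X=[0,1]^d$, together with a loss vector $Y\in[0,1]^K$. The learner sees $X$, pulls one arm and observes that coordinate of $Y$. Let $\mu(x)=\mathbb E[Y\mid X=x]$.

The learner knows a weight $\lambda:\mathcal X\to[0,\infty)$ and a continuous convex penalty $\rho$ on the probability simplex $\Delta^K$.

**Assumption 1.** For some $\beta\in(0,1]$, and all $k,x,y$, we have $|\mu_k(x)-\mu_k(y)|\le L_\beta\|x-y\|_2^\beta$.

**Assumption 2.** For all $x,y$, we have $|\lambda(x)-\lambda(y)|\le L_\lambda\|x-y\|_2^\beta$.

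Both assumptions hold throughout. FBP take $\lambda$ of class $\mathcal C^\infty$, which implies the second. We write $\Lambda=\max\lambda$ and

$$F_x(p)=\langle\mu(x),p\rangle+\lambda(x)\rho(p),\qquad p^\star(x)\in\arg\min_{\Delta^K}F_x .$$

**Definition 1.** The regret of an algorithm with output $\hat p:\mathcal X\to\Delta^K$ is

$$R(T)=\mathbb E\int_{\mathcal X}D(x)\,dx,\qquad D(x)=F_x(\hat p(x))-F_x(p^\star(x)).$$

### 2.2 Regularizations

A penalty is *$S$-smooth* if its gradient is $S$-Lipschitz on $\Delta^K$. It is *$\zeta$-strongly convex* if $\rho-\frac\zeta2\|\cdot\|_2^2$ is convex. The *entropy* penalty is $\rho(p)=\sum_kp_k\log p_k$, which is not $S$-smooth for any $S$.

## 3 ALGORITHM

### 3.1 Description of the Algorithm

Partition $\mathcal X$ into $B^d$ cubes of side $1/B$, called bins. On a bin $b$, let $\bar\mu$ and $\bar\lambda$ be the averages of $\mu$ and $\lambda$, and set

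$$F_b(p)=\langle\bar\mu,p\rangle+\bar\lambda\rho(p),\qquad p_b^\star\in\arg\min_{\Delta^K}F_b .$$

Each bin has its own clock $t$, which counts its visits. Let $n$ be its total number of visits. After $t$ visits, arm $k$ has been pulled $N_k(t)$ times with average loss $\hat\mu_k(t)$, and the frequency vector is $p_t=N(t)/t$. The vector $p_0\in\Delta^K$ is arbitrary. We omit $b$ from this notation.

> **Algorithm 1** (FBP). On every bin $b$:
>
> 1. Use the first $K$ visits to pull each arm once.
> 2. At visit $t+1>K$, pull an arm minimizing the following index, with ties broken by a fixed rule:
> $$\hat\mu_k(t)+\bar\lambda\,\partial_k\rho(p_t)-\sqrt{12\log t/N_k(t)}.$$
> 3. Return $\hat p=p_n$ on $b$.

Step 2 is UC-FW with the confidence width of Berthet and Perchet (2017). In FBP, the length of the pre-sampling stage in Step 1 is an input, which is chosen in the proofs. One pull per arm is enough for us. Section 5.4 covers longer stages.

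### 3.2 Error Scale

All our bounds are expressed through the number $\delta>0$ given by

$$\delta^2=B^{-2\beta}+\frac{B^d\log T}{T}.$$

For $\ell\in\{1,2\}$,

$$B=\Theta\Big((T/\log^\ell T)^{\frac1{2\beta+d}}\Big)\quad\text{gives}\quad\delta=O\Big((T/\log^\ell T)^{-\frac\beta{2\beta+d}}\Big).\tag{1}$$

The next lemma isolates the probabilistic part of the analysis. It is proved in Appendix A.

**Lemma 1.** *On each bin there is a random integer $\tau\ge K$ with the following two properties. First, if $\tau\le t<n$ and arm $k$ is pulled at visit $t+1$, then*

$$\partial_kF_b(p_t)\le\min_j\partial_jF_b(p_t)+10\sqrt{\log T/N_k(t+1)}.\tag{2}$$

*Second, the positive random variables $u$ and $\varepsilon$ defined by*

$$u=\tau^2+\log T,\qquad\varepsilon^2=B^{-2\beta}+\frac u{n+1}$$

*satisfy $\mathbb E\,\varepsilon^2\le2K^2\delta^2$.*

Note that $u/n\le2\varepsilon^2$ when $n\ge1$, and that $\varepsilon\ge1$ when $n<K$.

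## 4 CONVERGENCE RATES FOR CONSTANT $\lambda$

Here $\lambda$ is constant and $\rho$ is $S$-smooth. The proofs are in Appendices A and B. Section 5 does not depend on this section.

Define the estimation error $h_t=F_b(p_t)-F_b(p_b^\star)$ and, for $x\in b$, the approximation error $A(x)=F_x(p_b^\star)-F_x(p^\star(x))$. Since $F_b$ is the average of $F_x$ over $b$,

$$R(T)=B^{-d}\sum_b\mathbb E\,h_n+\int_{\mathcal X}A(x)\,dx.\tag{3}$$

### 4.1 Slow Rates

Let $M$ bound $\max F_b-\min F_b$ on every bin. For instance, $M=1+2\lambda\|\rho\|_\infty$ works.

**Proposition 1.** *For $1\le t\le n$, we have $h_t\le20\sqrt{K\log T/t}+(M+\lambda S)\,u/t$.*

**Proposition 2.** *Let $\omega=\sqrt K\,L_\beta d^{\beta/2}B^{-\beta}$. Then $A(x)\le\sqrt2\,\omega$. If $\lambda>0$ and $\rho$ is $\zeta$-strongly convex, then also $A(x)\le2\omega^2/(\lambda\zeta)$.*

Inserting these bounds in (3) gives the first rate.

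**Theorem 1 (Slow rates).** *We have $R(T)\le C\delta+C'\delta^2$, where $C$ depends only on $L_\beta,\beta,K,d$, and $C'$ only on $K,\lambda,S,\|\rho\|_\infty$. In particular, the choice (1) with $\ell=1$ gives, as $T\to\infty$,*

$$R(T)=O_{L_\beta,\beta,K,d}\Big((T/\log T)^{-\frac\beta{2\beta+d}}\Big).$$

### 4.2 Fast Rates

When the minimizer is interior, the slow rate soon forces every arm to be played a fixed fraction of the time. From then on, $th_t$ cannot increase while it exceeds a fixed multiple of $u$. Below, $\partial\Delta^K$ is the relative boundary of the simplex.

**Proposition 3.** *Suppose that $\lambda>0$, that $\rho$ is $\zeta$-strongly convex, and that $\operatorname{dist}(p_b^\star,\partial\Delta^K)\ge\eta>0$. Then $h_n\le C\varepsilon^2$, where $C$ depends only on $K,\lambda,\eta,\zeta,S$.*

**Theorem 2 (Fast rates).** *If the hypotheses of Proposition 3 hold on every bin, then $R(T)\le C\delta^2$, where $C$ depends only on $L_\beta,\beta,K,d,\lambda,\eta,\zeta,S$. In particular, the choice (1) gives*

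$$R(T)=O\Big((T/\log^\ell T)^{-\frac{2\beta}{2\beta+d}}\Big).$$

The case $\ell=2$ is the result of FBP. The case $\ell=1$ improves its logarithmic factor.

## 5 CONVERGENCE RATES FOR NON-CONSTANT $\lambda$

From now on $\rho$ is the entropy, and $\lambda$ may vary and may vanish. The proofs for Sections 5.1 to 5.3 are in Appendix C.

### 5.1 A Pointwise Error Bound

We compare the output directly with $p^\star(x)$, without passing through $p_b^\star$. The first lemma says that the final frequencies nearly equalize the partial derivatives of $F_b$.

**Lemma 2 (Last pull).** *Suppose that $n\ge K$, and let $\gamma_k=\partial_kF_b(p_n)-\min_j\partial_jF_b(p_n)$. Then, for every arm $k$,*

$$0\le\gamma_k\le(10+2\Lambda)\sqrt{u/N_k(n)}.$$

This bound is weak for rarely pulled arms. The Hellinger distance

$$H(p,q)=\Big(\sum_k(\sqrt{p_k}-\sqrt{q_k})^2\Big)^{1/2}\le\sqrt2$$

compensates for this exactly, because it leads us to weight $\gamma_k^2$ by the frequency of arm $k$. We need two elementary facts about $H$. The second is the usual comparison with the Kullback–Leibler divergence (see Tsybakov, 2009, Chapter 2).

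**Lemma 3.** *For $p,q\in\Delta^K$, $v\in\mathbb R^K$, $s\in\mathbb R$ and $x\in\mathcal X$,*

$$\langle v,p-q\rangle+s\big(\rho(p)-\rho(q)\big)\le2\sqrt K\,\big(\|v\|_\infty+|s|\big)\,H(p,q),\tag{4}$$

$$F_x(p)-F_x(p^\star(x))\ge\lambda(x)\,H(p,p^\star(x))^2.\tag{5}$$

The two lemmas give the central estimate, in which division by zero is read as $+\infty$.

**Proposition 4.** *Let $C_0=2\sqrt K\,\big(15+3\Lambda+(L_\beta+L_\lambda)d^{\beta/2}\big)$. For every $B$ and $T$,*

$$R(T)\le2K^2C_0^2\int_{\mathcal X}\min\Big\{\delta,\frac{\delta^2}{\lambda(x)}\Big\}\,dx .$$

For constant $\lambda$, the two terms of the minimum give the slow and the fast rate for the entropy.

### 5.2 Margin Condition

It remains to limit the volume of the region where $\lambda$ is small.

**Assumption 3 (Margin condition).** There are $\alpha,C_m,s_0>0$ such that $\mathbb P(\lambda(X)<s)\le C_ms^{6\alpha}$ for all $s\in(0,s_0]$.

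This is the first half of the margin condition of FBP. The second half is the same requirement on $\operatorname{dist}(p^\star(X),\partial\Delta^K)$, and we do not need it.

### 5.3 Intermediate Rates

**Theorem 3 (Intermediate rates).** *Let $\rho$ be the entropy, let Assumption 3 hold, and choose $B$ as in (1). For every $\theta\in(0,1]$ with $\theta<6\alpha$, Algorithm 1 satisfies*

$$R(T)=O\Big((T/\log^\ell T)^{-\frac\beta{2\beta+d}(1+\theta)}\Big),$$

*with a constant depending only on $K,d,\beta,L_\beta,L_\lambda,\Lambda,\alpha,C_m,s_0,\theta$. In particular, for $\alpha\in(0,1)$ and $\ell=2$, as $T\to\infty$,*

$$R(T)=O\Big((T/\log^2T)^{-\frac\beta{2\beta+d}(1+\alpha)}\Big).\tag{6}$$

Statement (6) is Theorem 3 of FBP. Since some $\theta>\alpha$ is always admissible, (6) even holds with $o$ in place of $O$. Its asymptotic constant can therefore be taken independent of all the parameters. Moreover, the fast rate $\theta=1$ is reached as soon as $\alpha>1/6$.

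### 5.4 Longer Pre-sampling

The schedule in FBP's proof has two regimes. On a small fraction of the bins, each arm is pre-sampled about $\sqrt{T/B^d}$ times. On the other bins, pre-sampling is designed to stay below the optimal proportions. Theorem 3 shows that this is unnecessary. For completeness, Appendix D shows that our argument also covers such schedules.

**Proposition 5.** *In the setting of (6), replace Step 1 on bin $b$ by $m_b\ge1$ cycles through the arms. Suppose that $m_b=O(\sqrt{T/B^d})$ on a fraction $O(B^{-\alpha\beta})$ of the bins, and that $m_b\le\max\{1,\frac34TB^{-d}\min_kp^\star_{b,k}\}$ on all the others. Then (6) still holds.*

## 6 CONCLUSION

For the entropy, the regret of Algorithm 1 is controlled by $K$ decisions per bin, namely the last pull of each arm. These decisions give one pointwise bound that contains the slow, fast and intermediate rates, and the margin condition serves only to integrate it. We have not revisited the lower bound of FBP, which is already a short reduction to nonparametric regression.

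## A PROOFS OF LEMMA 1 AND OF SLOW RATES

We use Hoeffding's inequality (Hoeffding, 1963): the average of $m$ i.i.d. variables in $[0,1]$ differs from its mean by more than $z$ with probability at most $2e^{-2mz^2}$.

**Proof of Lemma 1.** Let $w_j(t)=\sqrt{12\log t/N_j(t)}$. Define $\tau$ as the least integer $\ge K$ such that

$$|\hat\mu_j(t)-\bar\mu_j|\le w_j(t)\qquad\text{for all }j\text{ and all }t\text{ with }\tau\le t<n .$$

At such a time $t$, the index of each arm $j$ lies between $\partial_jF_b(p_t)-2w_j(t)$ and $\partial_jF_b(p_t)$. The chosen arm $k$ has the smallest index, so $\partial_kF_b(p_t)\le\min_j\partial_jF_b(p_t)+2w_k(t)$. This gives (2), since $N_k(t+1)\le2N_k(t)$ and $2\sqrt{24}<10$.

Now condition on $n$. The loss vectors at the visits to $b$ are i.i.d. with mean $\bar\mu$, and each decision depends only on earlier visits. The successive observations of arm $j$ can therefore be viewed as the first terms of an i.i.d. sequence with mean $\bar\mu_j$.

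If $\tau=t+1>K$, then a confidence bound fails at time $t$. By Hoeffding's inequality and a union bound over the $K$ arms and the at most $t$ possible counts, this has probability at most $2Kt\cdot t^{-24}\le2t^{-22}$. Hence

$$\mathbb E[\tau^2\mid n]\le K^2+\sum_{t\ge2}2(t+1)^2t^{-22}\le K^2+1 .$$

Finally, $n$ is binomial with parameters $T$ and $B^{-d}$. The identity $\frac1{i+1}\binom Ti=\frac1{T+1}\binom{T+1}{i+1}$ gives $\mathbb E\frac1{n+1}\le B^d/T$. Therefore

$$\mathbb E\,\varepsilon^2\le B^{-2\beta}+(K^2+1+\log T)\frac{B^d}T\le2K^2\delta^2.\qquad\square$$

**Proof of Proposition 1.** Set $\Phi_t=th_t$ and

$$G_t=\max_{z\in\Delta^K}\langle\nabla F_b(p_t),p_t-z\rangle=\langle\nabla F_b(p_t),p_t\rangle-\min_j\partial_jF_b(p_t).$$

Convexity gives $G_t\ge h_t$. Let $\tau\le t<n$, and let $k$ be the arm pulled at visit $t+1$. Then $p_{t+1}-p_t=(e_k-p_t)/(t+1)$ and $\|e_k-p_t\|_2^2\le2$, where $e_k$ is the $k$-th basis vector. Since $F_b$ is $\lambda S$-smooth,

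$$h_{t+1}\le h_t+\frac{\langle\nabla F_b(p_t),e_k-p_t\rangle}{t+1}+\frac{\lambda S}{(t+1)^2}.$$

Multiplying by $t+1$ and using (2), we get

$$\Phi_{t+1}\le\Phi_t-(G_t-h_t)+10\sqrt{\frac{\log T}{N_k(t+1)}}+\frac{\lambda S}{t+1}.\tag{7}$$

For $t\le\tau$ we have $\Phi_t\le M\tau$. For larger $t$, drop the terms $G_t-h_t\ge0$ and sum (7) from time $\tau$. Since $\sum_k\sum_{i\le N_k(t)}i^{-1/2}\le2\sqrt{Kt}$, in both cases

$$\Phi_t\le M\tau+20\sqrt{Kt\log T}+\lambda S\log T .$$

Divide by $t$, and use $\tau\le u$ and $\log T\le u$. $\square$

**Proof of Proposition 2.** Let $r=\|p_b^\star-p^\star(x)\|_2\le\sqrt2$. Since $F_b(p_b^\star)\le F_b(p^\star(x))$,

$$A(x)\le\langle\mu(x)-\bar\mu,\ p_b^\star-p^\star(x)\rangle\le\omega r .$$

Under strong convexity we also have $A(x)\ge\lambda\zeta r^2/2$, which forces $r\le2\omega/(\lambda\zeta)$. $\square$

**Proof of Theorem 1.** Proposition 1 gives $h_n\le30\sqrt K\,\varepsilon+2(M+\lambda S)\varepsilon^2$. This also holds for $n=0$, because then $\varepsilon\ge1$. By Lemma 1, $\mathbb E\,\varepsilon^2\le2K^2\delta^2$ and $\mathbb E\,\varepsilon\le\sqrt2K\delta$. Insert these bounds and $A(x)\le\sqrt2\,\omega$ in (3), and use $B^{-\beta}\le\delta$. $\square$

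## B PROOFS OF FAST RATES

**Proof of Proposition 3.** All constants in this proof depend only on $K,\lambda,\eta,\zeta,S$. Since $p_b^\star$ is interior, the derivative of $F_b$ along the simplex vanishes there. By smoothness we may thus take $M=\lambda S$. This settles the case $n=0$.

Let $r_t=\|p_t-p_b^\star\|_2$. Strong convexity gives $r_t\le\sqrt{2h_t/(\lambda\zeta)}$. If $r_t>0$, the point $z=p_b^\star+\eta(p_b^\star-p_t)/r_t$ lies in $\Delta^K$, so

$$G_t\ge(1+\eta/r_t)\,\langle\nabla F_b(p_t),p_t-p_b^\star\rangle\ge(1+\eta/r_t)\,h_t .$$

Hence $G_t-h_t\ge c_1\sqrt{h_t}$ with $c_1=\eta\sqrt{\lambda\zeta/2}$. This inequality also holds when $r_t=0$.

Every coordinate of $p_b^\star$ is at least $\eta/2$, because $p_b^\star+\frac\eta2(e_j-e_k)\in\Delta^K$ for all $j,k$. By Proposition 1, there is $c_2\ge1$ such that $r_t\le\eta/4$ whenever $c_2u\le t\le n$. At these times $t\ge\tau$, and $N_k(t)\ge\eta t/4$ for every $k$. So (7) gives, with $c_3=20/\sqrt\eta+\lambda S$,

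$$\Phi_{t+1}\le\Phi_t+\frac{c_3\sqrt u-c_1\sqrt{\Phi_t}}{\sqrt t}\qquad(c_2u\le t<n).$$

Up to time $\lceil c_2u\rceil$, we have $\Phi_t\le Mt\le2Mc_2u$. From that time on, $\Phi_t$ can increase only when $\Phi_t\le(c_3/c_1)^2u$, and then by at most $c_3$. By induction,

$$\Phi_n\le\max\{2Mc_2u,\ (c_3/c_1)^2u+c_3\}.$$

Divide by $n$, and use $u\ge1$ and $u/n\le2\varepsilon^2$. $\square$

**Proof of Theorem 2.** In (3), bound the first term by Proposition 3 and Lemma 1. Bound the second by $2\omega^2/(\lambda\zeta)$, using Proposition 2. Both are at most a constant times $\delta^2$. $\square$

## C PROOFS OF INTERMEDIATE RATES

**Proof of Lemma 2.** For the entropy,

$$\partial_jF_b(p_t)=g_j(t)+\bar\lambda(1-\log t),\qquad\text{where }\ g_j(t)=\bar\mu_j+\bar\lambda\log N_j(t).\tag{8}$$

The term $\bar\lambda(1-\log t)$ is common to all arms, so $\gamma_k=g_k(n)-\min_jg_j(n)$. For $t\ge K$, each $g_j(t)$ is nonnegative and nondecreasing in $t$. Let $N=N_k(n)$, and let $t+1$ be the last visit at which arm $k$ is pulled.

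If $t<\tau$, then $N\le\tau\le\sqrt u$. Therefore

$$\gamma_k\le g_k(n)\le1+\Lambda\log N\le(1+\Lambda)\sqrt N\le(1+\Lambda)\sqrt{u/N}.$$

If $t\ge\tau$, then $N\ge2$, and (2) gives

$$g_k(t)\le\min_jg_j(t)+10\sqrt{u/N}\le\min_jg_j(n)+10\sqrt{u/N}.$$

It remains to add $g_k(n)-g_k(t)=\bar\lambda\log\frac N{N-1}\le2\Lambda/N\le2\Lambda\sqrt{u/N}$. $\square$

**Proof of Lemma 3.** The functions $z\mapsto z^2$ and $z\mapsto z^2\log z^2$ are $2$-Lipschitz on $[0,1]$. For the second, the derivative $2z+4z\log z$ lies in $[-4/e,2]$. The left side of (4) is thus at most $2(\|v\|_\infty+|s|)\sum_k|\sqrt{p_k}-\sqrt{q_k}|$, and Cauchy–Schwarz gives (4).

Inequality (5) is trivial if $\lambda(x)=0$. Otherwise, define $q\in\Delta^K$ by $q_k\propto e^{-\mu_k(x)/\lambda(x)}$. Using $\log y\ge2(1-y^{-1/2})$,

$$F_x(p)-F_x(q)=\lambda(x)\sum_kp_k\log\frac{p_k}{q_k}\ge2\lambda(x)\Big(1-\sum_k\sqrt{p_kq_k}\Big)=\lambda(x)H(p,q)^2 .$$

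This shows that $q=p^\star(x)$, and proves (5). $\square$

**Proof of Proposition 4.** Fix $x\in b$, and write $p=p_n$, $q=p^\star(x)$ and $H=H(p,q)$. Subscripts on $p$ now denote coordinates.

Suppose first that $n\ge K$. Convexity and $\sum_k(p_k-q_k)=0$ give the first inequality below. The second follows from $\gamma_k\ge0$, the bound $p_k-q_k\le2\sqrt{p_k}(\sqrt{p_k}-\sqrt{q_k})$, and Cauchy–Schwarz:

$$F_b(p)-F_b(q)\le\sum_k\gamma_k(p_k-q_k)\le2\Big(\sum_kp_k\gamma_k^2\Big)^{1/2}H.\tag{9}$$

By Lemma 2, $p_k\gamma_k^2\le(10+2\Lambda)^2u/n\le(15+3\Lambda)^2\varepsilon^2$. Hence

$$F_b(p)-F_b(q)\le2\sqrt K\,(15+3\Lambda)\,\varepsilon H .$$

If $n<K$, then $\varepsilon\ge1$, and the same bound follows from (4) with $v=\bar\mu$ and $s=\bar\lambda$.

Next, the bin has diameter $\sqrt d/B$. Applying (4) with $v=\mu(x)-\bar\mu$ and $s=\lambda(x)-\bar\lambda$ gives

$$(F_x-F_b)(p)-(F_x-F_b)(q)\le2\sqrt K\,(L_\beta+L_\lambda)\,d^{\beta/2}B^{-\beta}H .$$

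Add the last two displays and use $B^{-\beta}\le\varepsilon$. Together with (5), this yields

$$\lambda(x)H^2\le D(x)\le C_0\,\varepsilon H.\tag{10}$$

Thus $H\le\min\{\sqrt2,\ C_0\varepsilon/\lambda(x)\}$. Substituting back in (10),

$$D(x)\le C_0^2\min\{\varepsilon,\ \varepsilon^2/\lambda(x)\}.\tag{11}$$

The map $z\mapsto\min\{\sqrt z,\ z/\lambda(x)\}$ is concave and nondecreasing. Jensen's inequality and $\mathbb E\,\varepsilon^2\le2K^2\delta^2$ therefore give $\mathbb E\,D(x)\le2K^2C_0^2\min\{\delta,\ \delta^2/\lambda(x)\}$. Integrate over $x$. $\square$

**Proof of Theorem 3.** For $\theta\in(0,1]$, we have $\min\{\delta,\delta^2/\lambda\}\le\delta^{1+\theta}\lambda^{-\theta}$. For $\theta<6\alpha$, Assumption 3 gives

$$\int_{\mathcal X}\lambda(x)^{-\theta}dx=\int_0^\infty\theta s^{-\theta-1}\,\mathbb P(\lambda(X)<s)\,ds\le\frac{C_m\theta\,s_0^{6\alpha-\theta}}{6\alpha-\theta}+s_0^{-\theta}.$$

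Proposition 4 now gives $R(T)=O(\delta^{1+\theta})$, and (1) gives the stated rate. Taking $\theta=\alpha$ and $\ell=2$ proves (6). $\square$

## D PROOF FOR LONGER PRE-SAMPLING

**Proof of Proposition 5.** We keep the notation of the proof of Proposition 4 and write $m=m_b$. If $m=1$ or $n<K$, that proof applies unchanged, so assume otherwise. Lemma 1 remains valid, with (2) restricted to the visits decided by Step 2. The proof of Lemma 2 therefore applies to every arm with $N_k(n)>m$. Only the remaining arms need attention.

*Bins with $m=O(\sqrt{T/B^d})$.* An arm with $N_k(n)\le m$ satisfies $N_k(n)\le2N_j(n)$ for all $j$, because pre-sampling is cyclic. So $\gamma_k\le1+\Lambda$ by (8). Together, such arms contribute at most $\kappa=2K(1+\Lambda)m/(n+1)$ to the middle sum in (9).

The upper bound in (10) becomes $D(x)\le C_0\varepsilon H+\kappa$, so either $D(x)\le2\kappa$ or $D(x)\le2C_0\varepsilon H$. Hence (11) holds with $4C_0^2$ in place of $C_0^2$ and an extra term $2\kappa$. We have $\mathbb E\,\kappa=O(mB^d/T)=O(\delta)$, and these bins have total volume $O(B^{-\alpha\beta})=O(\delta^\alpha)$. The extra regret is $O(\delta^{1+\alpha})$.

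*Other bins.* By Chebyshev's inequality, the event $n<\frac34TB^{-d}$ has probability at most $16B^d/T\le16\delta^2$. Since $D(x)\le1+\Lambda\log K$, this event adds $O(\delta^2)$ to the regret.

Outside this event, $m\le n\min_kp^\star_{b,k}$. In particular, pre-sampling is completed and $p_b^\star$ is interior, so all partial derivatives of $F_b$ agree at $p_b^\star$. If $p=p_b^\star$, every $\gamma_k$ is zero. Otherwise, some arm $j$ has $p_j>p^\star_{b,j}$, and hence $N_j(n)>m$. An arm $k$ with $N_k(n)=m$ has $p_k\le p^\star_{b,k}$, so

$$\partial_kF_b(p)\le\partial_kF_b(p_b^\star)=\partial_jF_b(p_b^\star)\le\partial_jF_b(p).$$

It follows that $N_k(n)\gamma_k^2\le N_j(n)\gamma_j^2$. The conclusion of Lemma 2 thus holds for all arms, and so does (11).

Taking expectations and integrating as in Appendix C, with $\theta=\alpha$, gives (6). $\square$
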